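# Exponentially Slower Coordinate Descent via Safeguarded Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling rules for coordinate descent are often mixed with uniform sampling as a safeguard. With a fixed sampling distribution, the error on the Lasso and the hinge-loss SVM decays as $1/t$, with a constant governed by the initial distance to the solution. We show that the safeguard does not preserve this guarantee, and we determine what is left of it. If a rule makes on average $R$ adaptive draws per epoch, the worst-case number of iterations to reach relative accuracy $\varepsilon$ is $\varepsilon^{-\Theta(\sqrt R)}$, in a wide range of accuracies. The upper bound holds for every such rule. The lower bound holds with high probability for the *ada-uniform* rule of Perekrestenko, Cevher and Jaggi, and for safeguarded duality-gap sampling. With the default equal mixture, these rules need $n^{\Omega(\sqrt n)}$ iterations on explicit $n$-coordinate problems that uniform sampling solves in polynomially many.

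## 1 Introduction

Coordinate descent (CD) updates one variable at a time, and its speed depends on how that variable is chosen. Adaptive rules recompute the sampling distribution from the current iterate, for example from dual residuals (Csiba et al., 2015) or duality gaps (Osokin et al., 2016). Such rules can neglect a coordinate for a long time. The usual remedy is to draw a fixed share of the coordinates uniformly.

Perekrestenko et al. (2017) analyzed adaptive sampling without strong convexity, and proposed such a mixture under the name *ada-uniform*. Their two main applications, the Lasso and the hinge-loss SVM, have the form

$$\min_{\alpha\in\mathbb R^n}\ \mathcal O(\alpha):=\tfrac12\|A\alpha-y\|^2+\sum_i g_i(\alpha_i),\qquad A=[a_1,\dots,a_n].\tag{1}$$

They prove an $O(1/t)$ rate with a constant of order $(B\sum_i\|a_i\|)^2$ in the worst case, where $B$ bounds the domains of the $g_i$. Every column enters this constant, including those that the solution does not use.

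Fixed distributions obey a better bound, which involves only the initial error and the distance to the solution. It is natural to expect the same of a rule that samples uniformly half of the time, since its other steps can only decrease the objective. We show that this expectation fails by an exponential factor.

**Contributions.**

- We construct Lasso and SVM instances on which ada-uniform, started at zero and making $R$ adaptive draws per epoch, needs $\varepsilon^{-\Omega(\sqrt R)}$ iterations. Uniform sampling needs at most $n/\varepsilon$. The same instances defeat the mixture of gap sampling with uniform sampling.
- We prove that every adaptive rule with this safeguard needs at most $\varepsilon^{-O(\sqrt R)}$ iterations. The exponent is therefore determined up to a constant factor.
- We show that the iteration bound of Perekrestenko et al. is nearly attained on our instances, so its dependence on the domain cannot be removed by a better analysis.

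*Outline:* Section 2 fixes the setting. Section 3 states the upper and lower bounds. Section 4 builds the hard instances. Section 5 relates the results to earlier work. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Our setup

In (1), the columns $a_i$ are nonzero, each $g_i$ is closed, convex and finite at $0$, and $\alpha^\star$ is a minimizer. Two cases are of particular interest.

**Lasso.** Here $g_i(s)=\lambda|s|$ on $[-B,B]$ and $+\infty$ elsewhere, with $B=\mathcal O(0)/\lambda$. The restriction is the Lipschitzing trick of Dünner et al. (2016). No descent method started at $0$ leaves this box.

**Hinge-loss SVM.** Here $y=0$, and $g_i(s)=-Ms$ on $[0,B]$ and $+\infty$ elsewhere, with $M,B>0$. Dividing the variables by $B$ and the objective by $nMB$ gives the usual SVM dual, with regularization parameter $M/(nB)$ and the labels absorbed into the columns.

### 2.2 Dual residuals and gaps

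Let $w=A\alpha-y$. When the $g_i$ have bounded domains, the dual residuals and coordinate-wise duality gaps are

$$\kappa_i:=\operatorname{dist}\big(\alpha_i,\partial g_i^*(-a_i^\top w)\big),\qquad G_i:=g_i^*(-a_i^\top w)+g_i(\alpha_i)+\alpha_ia_i^\top w .$$

Both vanish exactly when $\alpha_i$ is optimal given the other coordinates. The *support set* $I_t$ consists of the coordinates that are not optimal in this sense at iteration $t$. We put $m_t=|I_t|$.

### 2.3 Coordinate descent

CD starts at $\alpha^{(0)}=0$. At iteration $t$ it draws $i$ from a distribution $p^{(t)}$ and minimizes $\mathcal O$ exactly over $\alpha_i$. We write

$$\varepsilon^{(t)}:=\mathcal O(\alpha^{(t)})-\mathcal O(\alpha^\star),\qquad \Gamma:=\varepsilon^{(0)}+\sum_i\|a_i\|^2(\alpha_i^\star)^2 .$$

**Definition 2.1 (Safeguarded rule).** Let $\sigma\in[\frac12,1)$. Let $\omega_i\ge0$ be scores that may depend on the whole past, vanish outside $I_t$, and are not all zero. A safeguarded rule uses

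$$p_i^{(t)}=\frac{\sigma}{m_t}+(1-\sigma)\frac{\omega_i}{\sum_l\omega_l},\qquad i\in I_t .$$

Its *adaptivity* $R:=(1-\sigma)n$ is the expected number of adaptive draws in an epoch of $n$ iterations.

The scores $\omega_i=\kappa_i\|a_i\|$ give *ada-uniform* (Perekrestenko et al., 2017, Section 3.3), whose default is $\sigma=\frac12$. We call the rule with $\omega_i=G_i$ *gap-uniform*. Both rules, and the ratio $\varepsilon^{(t)}/\Gamma$, are invariant under rescaling the objective or individual variables.

## 3 Rates for Safeguarded Adaptive Sampling

### 3.1 Key lemma

We start from a standard inequality. In this subsection and in Appendix A.1, the variables are rescaled so that $\|a_i\|=1$.

**Lemma 3.1.** Let $\beta=\alpha^{(t)}-\alpha^\star$. Suppose that updating coordinate $i$ would change it by $\Delta_i$ and decrease $\mathcal O$ by $d_i$. Let $v_i:=2\beta_i\Delta_i+\Delta_i^2-2d_i$ be the resulting change of $\|\beta\|^2+2\varepsilon^{(t)}$. Then

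$$\sum_iv_i\le-2\varepsilon^{(t)},\qquad |v_i|\le2|\beta_i|\sqrt{2d_i}+2d_i .$$

*Proof.* The function $\phi_i(s)=\mathcal O(\alpha^{(t)}+se_i)-\mathcal O(\alpha^{(t)})$ is $1$-strongly convex, so $\phi_i(s)\ge-d_i+\frac12(s-\Delta_i)^2$. Taking $s=0$ gives $\Delta_i^2\le2d_i$, and hence the second claim. Convexity of the quadratic part gives $\sum_i\phi_i(-\beta_i)\le-\varepsilon^{(t)}+\frac12\|\beta\|^2$. Taking $s=-\beta_i$ and summing gives the first claim. ∎

**Remark 3.2 (Fixed sampling).** For a fixed distribution $p$, Lemma 3.1 shows that $\sum_i\beta_i^2/p_i+2\varepsilon^{(t)}/p_{\min}$ decreases in expectation by at least $2\varepsilon^{(t)}$ per step. Since $\varepsilon^{(t)}$ is nonincreasing, we recover the known bound

$$\mathbb E[\varepsilon^{(t)}]\le\frac{\Gamma}{p_{\min}\,t}.\tag{2}$$

So every fixed distribution with $p_{\min}\ge1/(2n)$ reaches expected error $\varepsilon\Gamma$ in $2n/\varepsilon$ iterations.

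### 3.2 What survives when the distribution changes?

The potential in Remark 3.2 depends on $p$, so it is of no use when $p$ changes. A power law still holds.

**Theorem 3.3.** Let $\rho\ge1$. Suppose that at every iteration there is $\theta_t\ge1/(2n)$ with $\theta_t\le p_i^{(t)}\le\rho\,\theta_t$ for all $i\in I_t$. Then on every problem (1),

$$\mathbb E[\varepsilon^{(t)}]\le\Gamma\left(\frac{516\,n\sqrt\rho}{t}\right)^{1/(1+8\sqrt\rho)} .$$

The proof is in Appendix A.1. A safeguarded rule satisfies the hypothesis with $\theta_t=\sigma/m_t$ and $\rho=1+2R$. For $R\ge1$ and $\varepsilon\le1/n$, it therefore reaches expected error $\varepsilon\Gamma$ in $\varepsilon^{-O(\sqrt R)}$ iterations.

### 3.3 Residual and gap sampling attain the worst case

Theorem 3.3 allows adversarial scores. Our main result shows that the two standard scores are as slow as any, up to a constant in the exponent.

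**Theorem 3.4.** There are absolute constants $c,C>0$ with the following property. Let

$$C\le R\le n/2,\qquad e^{-n/\sqrt R}\le\varepsilon\le n^{-C}.$$

Then there are a Lasso instance and an SVM instance, with the same $n$ columns and the same $B$ and $\Gamma$, and a number

$$T\ \ge\ \max\Big\{\varepsilon^{-c\sqrt R},\ \ \big(B\textstyle\sum_i\|a_i\|\big)^2/\Gamma\Big\},$$

such that the following holds. On either instance, each of ada-uniform and gap-uniform with adaptivity $R$ satisfies, with probability at least $1-1/n$,

$$\varepsilon^{(t)}>\varepsilon\,\max\{\Gamma,\|y\|^2\}\qquad\text{for all }t\le T .$$

The instances are given in Section 4 and analyzed in Appendix A.2.

**Remark 3.5 (Two regimes).** Take $\sigma=\frac12$ and $\varepsilon=n^{-C}$, with $n$ large. Uniform sampling needs at most $n^{C+1}$ iterations, while the worst case of ada-uniform is $n^{\Theta(\sqrt n)}$. At the other end, a large constant number of adaptive draws per epoch already destroys the $1/t$ rate (2). In that regime the adaptive share of the draws tends to zero as $n$ grows.

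**Remark 3.6 (The known bound is nearly attained).** The iteration bound for ada-uniform in Perekrestenko et al. (2017, Section 3.3), at accuracy $\varepsilon\Gamma$ and with $\kappa_i\le2B$, is

$$O\!\left(\frac{(B\sum_i\|a_i\|)^2}{(1-\sigma)\,\varepsilon\Gamma}+\frac n\varepsilon\right).$$

On our instances this is $O(nT/\varepsilon)=T^{1+O(1/\sqrt R)}$.

## 4 Applications: The Hard Instances

Both instances come from one quadratic on the nonnegative orthant.

### 4.1 A common quadratic

**Parameters.** Put $h=\varepsilon^{1/C}\le1/n$ and

$$r=10^4,\quad \eta=\frac r{\sqrt R},\quad \tau=h^6,\quad S=h^{-4},\quad M=h^{-10},\quad D_j=r^jh^{-C_0}.$$

The symbol $\mathsf P$ denotes a bound of the form $h^{-a}$, where $a$ is an absolute constant that does not depend on $C_0$ or $C$. Its value may change from line to line. We choose $C_0$ so that $\mathsf P/D_0\le\tau^2$ for each of the finitely many such bounds below. We then take $C=\max\{10^{22},2C_0+2\}$. In particular, $h\le10^{-22}$ and $\sqrt h\le\eta\le10^{-7}$.

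Choose an integer $k$ such that $n-3k-5$ is even and

$$\ln(1/h)\le10^6\eta k\le2\ln(1/h).\tag{3}$$

The lower bound on $\varepsilon$ ensures that $3k+5\le n/2$.

**Coordinates.** The *heavy* coordinates are the pairs $x_j,x_j'$ for $0\le j\le k$. All other coordinates are *light*. They are $z,s_0,\dots,s_k,u$, together with at least $n/4$ *padding* pairs $\zeta_l,\zeta_l'$ that bring the total to $n$.

Each heavy coordinate has a *height*:

$$\xi_0=1-x_0/S,\quad \xi_0'=1-x_0'/S,\qquad \xi_j=x_j,\quad\xi_j'=x_j'\quad(j\ge1).$$

Let $\xi_{k+1}=0$ and $\psi_j=\xi_j-\eta\xi_{j+1}$.

**Objective.** Define

$$\begin{aligned}\Phi_0={}&\frac12\sum_{j=0}^kD_j^2(\xi_j-\xi_j')^2+z+\frac\tau2z^2+\frac1{2\tau}\sum_{j=0}^k(\psi_j+s_j-z)^2\\&+\tau\sum_{j=1}^k(\xi_j+\xi_j')+\frac\tau2\sum_{j=0}^k(\xi_j^2+\xi_j'^2).\end{aligned}$$

Set $\gamma_i=0$ for padding coordinates, and $\gamma_i=1+\partial_i\Phi_0(0)/M$ for the others. The latter lie in $[\frac12,2]$, because $|\partial_i\Phi_0(0)|\le1/\tau$. Finally, let

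$$\Phi=\Phi_0+\tfrac12(\gamma^\top\alpha-M)^2+\tfrac12\sum_l\Big[(\zeta_l-2M)^2-(\zeta_l-2M)(\zeta_l'-2M)+(\zeta_l'-2M)^2\Big].$$

The choice of $\gamma$ gives $\nabla\Phi(0)=-M\mathbf 1$.

The quadratic $\Phi$ is strictly convex, and it is nonnegative on the orthant. It vanishes at the point $\alpha^\star$ where all heights, $z$ and all $s_j$ are zero, the padding equals $2M$, and $u$ is such that $\gamma^\top\alpha^\star=M$. Moreover $\Phi(0)\le nM^2$. The last two terms of $\Phi$ then confine the sublevel set $\{\alpha\ge0:\Phi(\alpha)\le\Phi(0)\}$ to $[0,nM]^n$.

**The idea.** Informally, $z$ is a lid that presses down with unit force on a row of jacks, one for each heavy pair. The objective is essentially the height of the lid. An update moves jack $j$ by about the force on it divided by $D_j^2$. A jack that carries the lid pushes the next jack up with the small force $\eta$.

Both scores favor coordinates that want to move toward the distant bound $B$. The rising jack therefore gets about $R$ updates per epoch, and the sinking jack gets $O(1)$. The next jack reaches the lid after the lid has lost a fraction $O(\eta+1/(R\eta))=O(1/\sqrt R)$ of its height. Each handover makes all further motion $r^2$ times slower.

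**Forces.** We call the first sum in $\Phi_0$ the *springs*. The *force* on a heavy coordinate is minus the derivative of $\Phi$ with respect to its height. The *external force* is the same derivative with the springs omitted. If the external forces on pair $j$ are $f_j,f_j'$, then its forces are $f_j-\nu_j$ and $f_j'+\nu_j$, where $\nu_j=D_j^2(\xi_j-\xi_j')$.

Without the springs, all first and second derivatives of $\Phi$ on $[0,nM]^n$ are at most $\mathsf P$ in absolute value. Hence the curvature of $\Phi$ along a height of pair $j$ lies in $[D_j^2,2D_j^2]$.

**Lemma 4.1.** Consider any sequence of exact coordinate minimizations of $\Phi$ over the orthant, started at $0$.

1. An update of $\xi_j$ sets
$$\xi_j\leftarrow\Pi_j\big(\xi_j'+\tilde f/D_j^2\big),\tag{4}$$
and symmetrically for $\xi_j'$. Here $\tilde f$ is the external force on the updated coordinate at the new point, and $\Pi_j$ projects onto $[0,\infty)$ if $j\ge1$ and onto $(-\infty,1]$ if $j=0$. Afterwards $|\nu_j|\le|\tilde f|$. The lower height $\underline\xi_j:=\min\{\xi_j,\xi_j'\}$ falls by at most $\max\{-\tilde f,0\}/D_j^2$.
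2. An update in pair $j$ changes its height and $\Phi$ by at most $\mathsf P/D_j^2$, and each external force by at most $\tau^2$. At all times $|\nu_j|\le\mathsf P$ and $|\partial_i\Phi|\le K$, for some $1\le K\le\mathsf P$.
3. Every padding pair always contains a coordinate with negative partial derivative.

*Proof.* Equation (4) is the optimality condition at the new point. The rest of part 1 holds because $\Pi_j$ is monotone, nonexpansive, and fixes $\xi_j'$. Initially $\nu_j=0$, so part 1 gives $|\nu_j|\le\mathsf P$ at all times, and part 2 follows. The gradient of a padding pair starts at $(-M,-M)$. An update of its first coordinate maps $(g,g')$ to $(0,g'+g/2)$, and symmetrically for the second. This proves part 3. ∎

### 4.2 Lasso and hinge-loss SVM

Completing squares gives $\Phi=\frac12\|A\alpha-y_0\|^2+\text{const}$, with one row for each square and two rows for each padding pair. The springs contribute zero entries to $y_0$, so $M\le\|y_0\|\le\mathsf P$. Also $A^\top y_0=-\nabla\Phi(0)=M\mathbf 1$.

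The Lasso instance uses this matrix $A$, with

$$\lambda=2nMK/\tau^2,\qquad y=(1+\lambda/M)\,y_0 .$$

Then $\|y\|\le\mathsf P$, and $B=\|y\|^2/(2\lambda)$ satisfies $\lambda/2\le B\le\mathsf P$. The SVM instance uses the same $A$, $M$ and $B$.

**Lemma 4.2.** On both instances, $\alpha^\star$ is the minimizer, CD coincides with CD for $\Phi$ on the orthant, and $\varepsilon^{(t)}=\Phi(\alpha^{(t)})$. Along the run,

$$\kappa_i=\begin{cases}B-\alpha_i\in[B/2,B],&\partial_i\Phi<0,\\ 0,&\partial_i\Phi=0,\\ \alpha_i,&\partial_i\Phi>0,\end{cases}\qquad G_i=\kappa_i|\partial_i\Phi| .\tag{5}$$

If $\partial_i\Phi>0$, then $G_i\le B\tau^2$. Moreover, $1/(2n)\le\sigma/m_t\le4/n$.

*Proof.* On $[0,B]^n$, both objectives equal $\frac12\|A\alpha\|^2-M\mathbf 1^\top\alpha$ up to a constant, and so does $\Phi$. The upper bound is never active, since $nM\le B/2$. This settles the first claims for the SVM.

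For the Lasso, $-a_i^\top w=\lambda-\partial_i\Phi\ge0$ at every point of the orthant run and at $\alpha^\star$. So the orthant optimality conditions imply the Lasso optimality conditions, both for a single coordinate and at $\alpha^\star$.

In both problems $g_i^*(-a_i^\top w)=B\max\{-\partial_i\Phi,0\}$. The subdifferential is $\{B\}$, $[0,B]$ or $\{0\}$ in the three cases of (5), which proves (5). If $\partial_i\Phi>0$, then $G_i\le nMK\le B\tau^2$. Lemma 4.1(3) gives $m_t\ge n/4$. ∎

The columns of pair $j\ge1$ have norms in $[D_j,\sqrt2D_j]$. Those of pair $0$ have norms in $[D_0/S,\sqrt2D_0/S]$, and light columns have norm at most $\mathsf P$. The pairs $j\ge1$ vanish at $\alpha^\star$, and $x_0^\star=x_0'^\star=S$. Hence

$$D_0^2\le\Gamma\le5D_0^2,\qquad\|y\|^2\le D_0^2.\tag{6}$$

## 5 A Discussion of the Results

Rates in the initial distance were proved for uniform sampling by Shalev-Shwartz and Tewari (2011) and Lu and Xiao (2015). For other fixed distributions, see Qu and Richtárik (2016) and Lee and Wright (2019). Lemma 3.1 and Remark 3.2 restate this line of argument.

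For adaptive rules, the sublinear rates known to us depend on the domain or on a level set (Perekrestenko et al., 2017; Dünner et al., 2017; Salehi et al., 2018). The same is true of the variable-metric analysis of Lee and Wright (2020). Uniform safeguards are also used by Salehi et al. (2018) and in the experiments of Le Priol et al. (2018). We know of no earlier lower bound for safeguarded rules in terms of the initial distance.

Earlier negative results concern other rules. Stich et al. (2017) show that greedy selection may bring no gain over uniform sampling. Sun and Ye (2021) give a polynomial gap between cyclic and random order. Kovalev et al. (2018) show that importance sampling without a safeguard can have an arbitrarily worse rate than uniform sampling.

The closest phenomenon occurs in matching pursuit, whose dimension-free rate in the $\ell_1$ norm of the solution is polynomially suboptimal (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). The potential behind Theorem 3.3, a size multiplied by a power of the error, adapts an idea of DeVore and Temlyakov (1996) from that setting. The exponent for matching pursuit is an absolute constant, whereas ours degrades with the dimension.

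Our constants are large and have not been optimized, so the results do not speak to data sets of practical size. The columns outside the optimal support also have exponentially spread norms. By (2), this does not slow any fixed safeguarded distribution, including the equal mixture of uniform and norm-proportional sampling. Rescaling the variables gives equivalent instances of (1) with unit columns and coordinate-dependent penalties.

For the standard SVM, some spread of norms is necessary. Every iterate satisfies $\frac12\|A(\alpha-\alpha^\star)\|^2\le\varepsilon^{(0)}$, and so does $\alpha=0$. Hence $M\|\alpha\|_1=\frac12\|A\alpha\|^2-\mathcal O(\alpha)\le5\varepsilon^{(0)}\le5M\|\alpha^\star\|_1$. With equal norms, the iterates therefore cannot drift far. We leave the Lasso with unit columns and a common penalty open.

**Conclusion.** A uniform safeguard prevents coordinates from being neglected, but it does not keep the iterates near the solution. Adaptive steps can trade a small decrease of the objective for a large increase of the distance, and the uniform steps then start from the distant point. With $R$ adaptive draws per epoch, the resulting complexity is $\varepsilon^{-\Theta(\sqrt R)}$. To keep the guarantee (2), one can instead run uniform CD on a separate copy of the iterate and report the better point.

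## Appendix A Proofs

### A.1 Proof of Theorem 3.3

Fix an iteration with $e:=\varepsilon^{(t)}>0$, and use the notation of Lemma 3.1. Coordinates outside $I_t$ have $v_i=d_i=0$ and can be ignored. Put

$$U=\|\beta\|^2+2e+256\rho\,\varepsilon^{(0)},\qquad \pi=\sqrt\rho\,\theta_t,\qquad q=8\sqrt\rho .$$

Updating coordinate $i$ replaces $Ue^q$ by $(U+v_i)(1-\chi_i)e^q$, where

$$\chi_i=1-(1-d_i/e)^q\ge\tfrac12\min\{1,\ qd_i/e\}.$$

Since $d_i\le e\le U/(256\rho)$ and $\beta_i^2\le U$, Lemma 3.1 gives $|v_i|\le U/(4\sqrt\rho)$. Therefore

$$(U+v_i)\chi_i\ge U\min\{3/8,\ 3\sqrt\rho\,d_i/e\}.\tag{7}$$

The numbers $p_i$ and $\pi$ are within a factor $\sqrt\rho$ of each other. So $|p_i-\pi|\le\sqrt\rho\,p_i$ and $(p_i-\pi)^2\le\sqrt\rho\,\pi p_i$. The first inequality gives $(p_i-\pi)v_i\le p_iU/4$. Lemma 3.1, Young's inequality and $2e\le U$ give a second bound:

$$(p_i-\pi)v_i\le\frac{\pi e\beta_i^2}U+\frac{2d_iU(p_i-\pi)^2}{\pi e}+2\sqrt\rho\,p_id_i\le\frac{\pi e\beta_i^2}U+\frac{3\sqrt\rho\,p_iUd_i}e .$$

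By (7), these two bounds together imply

$$(p_i-\pi)v_i\le\pi e\beta_i^2/U+p_i(U+v_i)\chi_i .$$

The conditional expected change of $Ue^q$ is therefore

$$e^q\sum_ip_i\big[v_i-(U+v_i)\chi_i\big]\le e^q\Big(\pi\sum_iv_i+\pi e\Big)\le-\pi e^{q+1}.$$

We sum over the iterations, using $\pi\ge\sqrt\rho/(2n)$, the monotonicity of the error, and the initial bound $U\le258\rho\,\Gamma$. This gives

$$\frac{t\sqrt\rho}{2n}\,\mathbb E\big[(\varepsilon^{(t)})^{q+1}\big]\le258\rho\,\Gamma^{q+1}.$$

Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 3.4

By Lemma 4.2 it suffices to study CD for $\Phi$, with the scores given by (5). We write $\Phi^{(t)}=\Phi(\alpha^{(t)})$. We first show that the light coordinates are almost always near equilibrium. We then estimate one step, and finally one handover between heavy pairs.

#### Settled points

For an iterate $\alpha$, let $\bar\alpha\ge0$ minimize $\Phi$ over the light coordinates, with the heavy ones fixed. Call $\alpha$, and the corresponding time, *settled* if $\Phi(\alpha)-\Phi(\bar\alpha)\le\tau^6$.

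Define the *level* and the *loads* by

$$\bar z=\operatorname*{argmin}_{z\ge0}\Big\{z+\frac\tau2z^2+\frac1{2\tau}\sum_j[\psi_j-z]_+^2\Big\},\qquad\mu_j=\frac{[\psi_j-\bar z]_+}\tau,\qquad\mu_{-1}=0 .$$

Note that $\mu_j>0$ implies $\xi_j\ge\psi_j>\bar z$.

**Lemma A.1.** Let $\alpha$ be an iterate with $\Phi(\alpha)\le2$. Then $\sum_j\mu_j\le2$, and $\sum_j\mu_j\ge1$ if $\bar z>0$. Also

$$(1-\eta)\max_j\xi_j\le\bar z+2\tau\le\Phi(\alpha)+2\tau.\tag{8}$$

If $\alpha$ is settled, then $-\partial_i\Phi\le\tau^2$ for all light $i$. In that case the external forces, both at $\alpha$ and after one heavy update, are within $2\tau^2$ of

$$\bar f_j=\eta\mu_{j-1}-\mu_j-\tau(\xi_j+\mathbb 1_{j\ge1}),\qquad \bar f_j'=-\tau(\xi_j'+\mathbb 1_{j\ge1}),\tag{9}$$

and are at most $3$ in absolute value.

*Proof.* The expression defining $\bar z$ is obtained by minimizing the terms of $\Phi_0$ that involve $z$ over $s\ge0$. All other terms of $\Phi$ are nonnegative, so $\bar z\le\Phi(\alpha)$. Optimality of $\bar z$ gives $\sum_j\mu_j\le1+\tau\bar z$, with equality if $\bar z>0$. Thus $\psi_j\le\bar z+2\tau$ for all $j$. Applying this to the largest $\xi_j$ gives (8).

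The heights of pair $0$ are at most $2/\sqrt\tau$ in absolute value, since $\Phi(\alpha)\le2$. Set $z=\bar z$ and $s_j=[\bar z-\psi_j]_+$. These coordinates and the heavy ones are then at most $3h^{-7}$. As $6nh^{-7}\le M$, some $u\ge0$ makes $\gamma^\top\alpha=M$. With the padding set to $2M$, this point is $\bar\alpha$, and its external forces are (9).

First-order optimality of $\bar\alpha$ gives $\frac12\|A(\alpha-\bar\alpha)\|^2\le\Phi(\alpha)-\Phi(\bar\alpha)$. So at a settled point,

$$|(\psi_j+s_j-z)/\tau-\mu_j|\le\sqrt2\,\tau^{5/2},\qquad|\gamma^\top\alpha-M|\le\sqrt2\,\tau^3 .$$

The external forces therefore differ from (9) by at most $2\sqrt2(\tau^{5/2}+S\tau^3)\le\tau^2$. A heavy update changes them by at most another $\tau^2$. The bound $3$ follows from the bounds on the loads and heights.

Finally, a light coordinate has $\|a_i\|^2\le n/\tau$, and its update gains at most $\tau^6$. Hence $-\partial_i\Phi\le\sqrt{2n\tau^5}\le\tau^2$. ∎

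#### Good times

Let $t_0$ be the first settled time. For $t\ge t_0$, let $J(t)$ be the largest $j$ such that $\mu_j>0$ at some settled time in $[t_0,t]$, or $0$ if there is none. Pairs $j\ge J(t)+2$ are *dormant*.

A time is *good* if it is settled, all dormant pairs have both heights zero, and $|\nu_j|\le3$ for all $j$. Let $Q^{(t)}$ be the total decrease of $\Phi$ due to heavy updates before time $t$.

**Lemma A.2.** With probability at least $1-h$, all of the following hold.

1. At most $\mathsf P$ times are not good. At time $t_0$, we have $\frac12\le\Phi\le2$, and $\mu_0$ is the only positive load.
2. From time $t_0$ on, all heights lie in $[-2,4]$. At settled times, $\Phi\le\bar z+h^4$.
3. Consider any time interval and any of the processes $\underline\xi_j$, $\xi_j+\xi_j'$ and $Q$. Its change over the interval is within $3\tau$ of the sum of its conditional expected increments at the good times of the interval.

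*Proof.* *Unsettled times.* At an unsettled point, convexity gives a light $i$ with $\partial_i\Phi\cdot(\alpha_i-\bar\alpha_i)\ge\tau^6/n$. Since $|\alpha_i-\bar\alpha_i|\le nM$ and $\|a_i\|\le\mathsf P$, updating $i$ gains at least $1/\mathsf P$. This update has probability at least $1/(2n)$, and $\Phi(0)\le\mathsf P$. So the expected number of unsettled times is at most $\mathsf P$. By Markov's inequality, their number is at most $\mathsf P$ with probability at least $1-h/4$.

*The time $t_0$.* Suppose $t_0\le\mathsf P$. By Lemma 4.1, at time $t_0$ all heights are within $\tau^2$ of their initial values. Choosing $z=1$, $s_j=1-\psi_j$, and the best $u$ and padding shows that $\Phi(\bar\alpha)\le3/2$. Hence $\Phi^{(t_0)}\le2$, and Lemma A.1 applies from then on. By (8), $\Phi^{(t_0)}\ge\bar z\ge\frac12$. So the loads sum to at least $1$, and only $\mu_0$ can be positive.

*Settled times that are not good.* For a dormant pair, let

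$$N_j=\lceil2D_j^2\xi_j/\tau\rceil,\qquad N_j'=\lceil2D_j^2\xi_j'/\tau\rceil,\qquad W_j=2\max\{N_j,N_j'\}-\mathbb 1_{N_j\ne N_j'} .$$

Let $W$ be the sum of $W_j$ over the dormant pairs, plus the number of indices $j$ with $|\nu_j|>3$.

At a settled time, a dormant pair has $\mu_{j-1}=0$, so both its external forces are at most $-\tau/2$. By (4), an update of $\xi_j$ leaves $N_j\le[N_j'-1]_+$, and symmetrically. Thus $W_j$ cannot increase. If $W_j>0$, updating a coordinate with the larger counter lowers $W_j$ by at least $1$. Also, an update of any pair at a settled time leaves that pair with $|\nu_j|\le3$. The set of dormant pairs can only shrink.

Hence $W$ never increases at a settled time. At a settled time that is not good, it drops by at least $1$ with probability at least $1/(2n)$. At an unsettled time it grows by at most $\mathsf P$, and $W\le\mathsf P$ at time $t_0$ if $t_0\le\mathsf P$. On that event, the expected number of settled times that are not good is therefore at most $\mathsf P$. Markov's inequality gives part 1, with total failure probability at most $h/2$.

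*Part 2.* The upper bound on the heights follows from (8) and $|\xi_j-\xi_j'|\le\tau^2$. If $\underline\xi_0\le-1$ at a settled time, then $\mu_0=0$, and (9) makes both external forces on pair $0$ positive. So $\underline\xi_0$ cannot fall at such a time. Since at most $\mathsf P$ times are unsettled, $\underline\xi_0\ge-1-\mathsf P/D_0^2\ge-2$ always. The other heights are nonnegative.

With these bounds and $k+1\le n/6$, the last two sums in $\Phi_0$ total at most $4n\tau$. The springs contribute at most $\mathsf P/D_0^2$. At $\bar\alpha$, the remaining terms total at most $\bar z+4\tau$. At a settled time this gives $\Phi\le\bar z+5n\tau\le\bar z+h^4$.

*Part 3.* A change $\Delta$ of a height decreases $\Phi$ by at least $D_0^2\Delta^2/2$. The increments of $Q$ are at most $\mathsf P/D_0^2$, and they sum to at most $\Phi(0)$. So on every run, the squared increments of each listed process sum to at most $\mathsf P/D_0^2$.

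By Doob's $L^2$ maximal inequality, the martingale part of each process ever exceeds $\tau$ in absolute value with probability at most $\mathsf P/(D_0\tau)^2$. A union bound over at most $n$ processes costs at most $h/2$. By part 1, the conditional expected increments at times that are not good total at most $\mathsf P/D_0^2\le\tau$ in absolute value. ∎

From now on we work on the event of Lemma A.2.

#### One good step

We call a heavy update *raising* or *lowering* according to its effect on the height.

**Lemma A.3.** Let $t$ be a good time with $J=J(t)<k$ and $\Phi^{(t)}\ge h$. Measure conditional expected increments in units of $1/(nD_J^2)$. For both rules:

1. The expected increment of $\underline\xi_J$ is at least $-30$.
2. Lowering updates contribute at least $-1$ to the expected increment of $\xi_{J+1}+\xi_{J+1}'$.
3. Either raising updates contribute at least $1/(192\eta)$ to that increment, or the expected increment of $Q$ is at least $100$.

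*Proof.* We first collect what is known at such a time. We have $\bar z\ge h/2$, so $\sum_{j\le J}\mu_j\ge1$, while $\mu_j=0$ for $j>J$. All forces are at most $6$ in absolute value. By (9), the two forces on pair $j$ sum to $\eta\mu_{j-1}-\mu_j$, up to an error of $12\tau$. Dormant coordinates are at zero with positive partial derivative, so their scores vanish.

*Parts 1 and 2.* Suppose first that some coordinate of pair $J+1$ has force at least $h^2$. By Lemma 4.2, the scores obey the following bounds.

| Coordinate | ada-uniform | gap-uniform |
|---|---|---|
| that coordinate | $\ge BD_{J+1}/2$ | $\ge Bh^2/2$ |
| lowering, in a pair $1\le j\le J+1$ | $\le6D_{J+1}$ | $\le B\tau^2$ |
| in pair $0$ | $\le2BD_0/S$ | $\le6B/S$ |

The last two rows are at most $1/n$ times the first. So each lowering update in pair $J$ or $J+1$ has probability at most $5/n$. Pair $J$ has two coordinates, and each lowers $\underline\xi_J$ by at most $3/D_J^2$. This gives part 1. Pair $J+1$ has at most one lowering coordinate, and it moves by at most $6/D_{J+1}^2$. This gives part 2.

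Suppose instead that both forces on pair $J+1$ are below $h^2$. Their sum is at least $\eta\mu_J-12\tau$. So each force is at least $-2h^2$, which gives part 2. Moreover $\mu_J\le3h^2/\eta\le3h^{3/2}$. By (9), the external forces on pair $J$ are then at least $-1/n$, and Lemma 4.1(1) gives part 1.

*Part 3.* If an update in pair $j$ with force $F$ is not stopped by a bound, it moves the height by at least $|F|/(2D_j^2)$ and gains at least $F^2/(4D_j^2)$. We distinguish three cases.

*Case $\mu_J<\frac12$.* Then $\sum_{j<J}\mu_j>\frac12>\sum_{\ell\ge1}1/(4\ell^2)$. So some $j=J-\ell$ with $\ell\ge1$ has $\mu_j\ge1/(4\ell^2)$. Take the smallest such $j$, so that $\mu_{j-1}\le\mu_j$. The forces on pair $j$ sum to at most $-1/(6\ell^2)$, and one of them is at most $-1/(12\ell^2)$. The corresponding update is not stopped, because $\xi_j>\bar z\ge h/2$. It has probability at least $1/(2n)$. The expected increment of $Q$ is thus at least $r^{2\ell}/(1152\,\ell^4)\ge100$ units.

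*Case $\mu_J\ge\frac12$, ada-uniform.* Some coordinate of pair $J+1$ has force at least $\eta/6$, and its score is at least $BD_{J+1}/2$. All scores sum to at most

$$B\Big(2\sqrt2\sum_{j\le J+1}D_j+\mathsf P\Big)\le4BD_{J+1}.$$

So this coordinate has probability at least $R/(8n)$. Since $R\eta^2=r^2$, it contributes at least $R\eta/(96r^2)=1/(96\eta)$ units.

*Case $\mu_J\ge\frac12$, gap-uniform.* For a coordinate $i$ of a pair $j\le J+1$, put $\ell=J+2-j$. Choose the one that maximizes $\ell^2G_i$, and call the maximum $\Theta$. Some coordinate of pair $J+1$ has force at least $\eta/6$, so $\Theta\ge B\eta/12$.

The heavy gaps sum to at most $2\Theta\sum_{\ell\ge1}\ell^{-2}$. Each light gap is at most $B\tau^2$, by Lemmas 4.2 and A.1. So all gaps sum to at most $4\Theta$, and the chosen coordinate has probability at least $R/(4n\ell^2)$.

Its gap is at least $B\eta/(12\ell^2)$, which exceeds both $B\tau^2$ and $6B/S$. It is therefore a raising coordinate in a pair $j\ge1$, with force at least $\eta/(12\ell^2)$. If $\ell=1$, it contributes at least $1/(96\eta)$ units to $\xi_{J+1}+\xi_{J+1}'$. If $\ell\ge2$, it contributes at least

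$$\frac{R\eta^2\,r^{2(\ell-2)}}{2304\,\ell^6}=\frac{r^{2\ell-2}}{2304\,\ell^6}\ge100$$

units to $Q$. ∎

#### One handover

**Lemma A.4.** Let $t_1$ be the first time at which $J(t)$ takes a given value $J<k$. Let $t_2>t_1$ be such that $J(t)=J$ and $\Phi^{(t)}\ge h$ for $t_1\le t<t_2$. Then

$$\Phi^{(t_2)}\ge(1-10^5\eta)\,\Phi^{(t_1)} .$$

*Proof.* Put $\Lambda=\Phi^{(t_1)}\ge h$ and $X=\Lambda-\Phi^{(t_2)}\le\Lambda$. Time $t_1$ is settled and has $\mu_J>0$, so Lemma A.2(2) gives $\underline\xi_J\ge\Lambda-2h^4$ at that time. At time $t_2$, (8) bounds every height by $\Lambda-X+2\eta\Lambda+h^4$. Thus $\underline\xi_J$ falls by at least $X-2\eta\Lambda-3h^4$, and $\xi_{J+1}+\xi_{J+1}'$ rises by at most $\frac52\Lambda$.

Let $b_1nD_J^2$ be the number of good times in $[t_1,t_2)$ at which the first alternative of Lemma A.3(3) holds. Let $b_2nD_J^2$ be the number of other good times in that interval. Apply Lemmas A.2(3) and A.3 to $\underline\xi_J$, $Q$ and $\xi_{J+1}+\xi_{J+1}'$ in turn. This gives

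$$X-2\eta\Lambda-3h^4\le30(b_1+b_2)+3\tau,$$

$$100\,b_2\le X+3\tau,$$

$$\frac{b_1}{192\eta}-(b_1+b_2)\le3\Lambda .$$

The second inequality gives $b_2\le\Lambda$. The third then gives $b_1\le800\,\eta\Lambda$. Substitute this bound and the second inequality into the first, and use $\eta\Lambda\ge h^{3/2}$ to absorb the error terms. We obtain $0.7X\le24003\,\eta\Lambda$, so $X\le10^5\eta\Lambda$. ∎

#### End of the proof

Suppose that $\Phi$ first falls below $h$ at time $t^\ast$. Then $t^\ast>t_0$. Assume that $J(t)<k$ for all $t\in[t_0,t^\ast)$. This interval splits into at most $k$ intervals on which $J$ is constant. Lemma A.4 and (3) then give

$$\Phi^{(t^\ast)}\ge\tfrac12(1-10^5\eta)^k\ge\tfrac12e^{-2\cdot10^5\eta k}\ge\tfrac12h^{0.4}\ge h,$$

a contradiction.

So at some settled time before $t^\ast$ we have $\mu_k>0$, and hence $\xi_k>\bar z\ge h/2$. This height starts at zero and moves by at most $\mathsf P/D_k^2$ per iteration. Therefore

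$$t^\ast>T:=\frac{hD_k^2}{\mathsf P}\ge D_0\,r^{2k}.$$

By (3), $r^{2k}\ge e^k\ge\varepsilon^{-c\sqrt R}$ with $c=10^{-10}/C$. By (6), $(B\sum_i\|a_i\|)^2/\Gamma\le\mathsf P\,r^{2k}\le T$. Finally, for all $t\le T$, (6) and the choice of $C$ give

$$\varepsilon^{(t)}=\Phi^{(t)}\ge h>5h^{C-2C_0}\ge\varepsilon\max\{\Gamma,\|y\|^2\}.$$

All of this holds on the event of Lemma A.2, whose probability is at least $1-h\ge1-1/n$. ∎
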